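# Dirac Combs Are Extremal for ℓ¹ Decomposition into Fewer Than √N Spikes and Sinusoids

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many spikes and complex sinusoids may a signal of length $N$ contain if $\ell^1$ minimization is to identify them, whatever their positions and amplitudes? Donoho and Huo proved that fewer than $\sqrt N/2$ are always identified, and Elad and Bruckstein raised this to $(\sqrt2-\frac12)\sqrt N$. We prove recovery whenever the number of atoms is less than**

$$\kappa(N)=\min\Big\{\sqrt N,\ \min_{d\mid N}\Big(d+\frac N{2d}-\frac{\sqrt N}2\Big)\Big\}.$$

**This exceeds the Elad–Bruckstein bound unless $N$ is twice a square. If $N$ has a divisor in $[\sqrt N/2,\sqrt N]$, as every square and every power of two does, then the first failure occurs at exactly $\lceil\kappa(N)\rceil$ atoms and comes from a Dirac comb. Both statements hold on every finite abelian group, so they also cover Walsh functions and multidimensional Fourier bases. For prime $N$ we prove recovery below $1.019\sqrt N-5$ atoms. The main tool is an inverse uncertainty principle, proved with Kneser's addition theorem.**

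***Index Terms*—Basis pursuit, Dirac comb, Kneser's theorem, overcomplete representation, uncertainty principle, Wiener norm.**

## I. Introduction

Let $G$ be an abelian group of order $N$. The *spikes* $1_{\{t=\tau\}}$ form an orthonormal basis of $\mathbb C^G$. So do the *sinusoids* $\chi/\sqrt N$, where $\chi$ runs over the characters of $G$. For $G=\mathbb Z_N$ the sinusoids are the usual complex exponentials, and for $G=\mathbb Z_2^m$ they are the Walsh functions.

Let $\Phi$ be the union of the two bases. A signal $S$ has many representations in $\Phi$ with complex coefficients, and one may select among them by solving either

$$(P_0):\quad\min\|\alpha\|_0\quad\text{s.t. }S=\Phi\alpha,$$

or the convex Basis Pursuit problem [3],

$$(P_1):\quad\min\|\alpha\|_1\quad\text{s.t. }S=\Phi\alpha.$$

We study the first sparsity level at which Basis Pursuit can fail:

$$K(G)=\min\{\|\alpha\|_0:\ \alpha\text{ is not the unique solution of }(P_1)\text{ for }S=\Phi\alpha\}.$$

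### A. Known Thresholds

Donoho and Huo [5] proved that $K(\mathbb Z_N)\ge\sqrt N/2$. For square $N$, the comb that is extremal for the uncertainty principle of [6] gave them $K(\mathbb Z_N)\le\sqrt N$. They also showed that a representation with fewer than $\sqrt N$ atoms is the unique solution of $(P_0)$.

Elad and Bruckstein [8] improved the $\ell^1$ guarantee to $(\sqrt2-\frac12)/M$ for any two orthonormal bases of coherence $M$. Here this is about $0.914\sqrt N$. Feuer and Nemirovski [9] showed that the constant cannot be improved for general pairs, and Dragotti and Lu [7] adapted their example to the Fourier basis. These examples use lengths that are odd powers of two. As far as we know, no larger constant has been proved for other families of lengths, such as powers of four or primes.

More is known for modified versions of the question. A nonconvex polynomial-time algorithm finds all representations on $\mathbb Z_N$ with fewer than $\sqrt{2N}$ atoms [7]. With random supports and phases, $(P_1)$ succeeds far beyond $\sqrt N$ [2], and even at sparsity proportional to $N$ [4]. The worst case for $(P_1)$ is different: the discrete Gaussians of Bandeira, Lewis, and Mixon [1] obstruct it at order $\sqrt N$, even for prime $N$.

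### B. An Arithmetic Threshold

Our main result shows that the constant in front of $\sqrt N$ depends on the divisors of $N$. Put

$$\varphi(h)=h+\frac1{2h}-\frac12,\qquad \kappa(N)=\sqrt N\,\min\Big\{1,\ \min_{d\mid N}\varphi\big(d/\sqrt N\big)\Big\}.$$

*Theorem I.1:* Let $G$ be any abelian group of order $N$.

a) Let $S=\Phi\alpha$, where $\alpha$ is supported on a set $T$ of spikes and a set $W$ of sinusoids. If

$$|T|+|W|<\kappa(N),$$

then $\alpha$ is the unique solution of both $(P_1)$ and $(P_0)$.

b) If $N$ has a divisor in $[\sqrt N/2,\sqrt N]$, then

$$K(G)=\lceil\kappa(N)\rceil.$$

The minimum of $\varphi$ is $\sqrt2-\frac12$, attained only at $h=1/\sqrt2$. So $\kappa(N)$ is strictly larger than the Elad–Bruckstein bound unless $N$ is twice a square. Also,

$$1-\varphi(h)=(1-h)\Big(1-\frac1{2h}\Big),\tag{1.1}$$

so $\kappa(N)=\sqrt N$ unless $N$ has a divisor strictly between $\sqrt N/2$ and $\sqrt N$.

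Part b) applies to every square, and thus closes the gap between the two bounds of [5]. If $N$ is an even power of a prime, then $K(G)=\sqrt N$, and Basis Pursuit succeeds throughout the range where sparsity alone ensures uniqueness for $(P_0)$. The table compares the largest numbers of atoms for which recovery is guaranteed.

| $N$ | Bound of [5] | Bound of [8] | Exact value |
|---|---|---|---|
| $2^{10}$ | 16 | 29 | 31 |
| $2^{16}$ | 128 | 234 | 255 |
| $10^6$ | 500 | 914 | 924 |

For large prime lengths, Basis Pursuit goes beyond $\sqrt N$, although not far.

*Theorem I.2:* If $N$ is prime, then

$$K(\mathbb Z_N)\ge\big(2\cdot3^{-1/4}-\tfrac12\big)\sqrt N-5,\qquad 2\cdot3^{-1/4}-\tfrac12=1.0196\ldots$$

For every sufficiently large $N$, prime or not, $K(\mathbb Z_N)\le1.08\sqrt N+2$.

### C. An Inverse Uncertainty Principle

The coherence is $1/\sqrt N$ for every $G$, so a proof of Theorem I.1 must use more than coherence. We extract a subgroup from any failure below $\sqrt N$.

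For $f=\sum_\chi c_\chi\chi$, let $\|f\|_A=\sum_\chi|c_\chi|$ be the Wiener norm, so that $|f|\le\|f\|_A$. A *coset* is a translate of any subgroup of $G$, and $v_+=\max(v,0)$.

*Theorem I.3:* Let $\|f\|_A\le1$ and $\frac12<a<1$, and suppose that

$$\sum_{t\in G}\big(|f(t)|-a\big)_+>\frac{1-a}{2a}\,\|f\|_1.\tag{1.2}$$

Then $U=\{t:|f(t)|>a\}$ is contained in a coset $C$ with $|C|<2a|U|$, and the mean of $|f|$ on $C$ exceeds $a$.

This statement is related in spirit to Saeki's theorem on idempotents of small norm [15] and to Fournier's study of near equality in Young's inequality [10]. Our application needs the precise constant in (1.2).

The proof builds on a known idea: sums of points where an exponential sum is large are again such points, so addition theorems constrain its level sets. See Yudin [17], Halász [11], Lev [14], and Konyagin and Lev [13]. What we add is a sumset bound that remains useful in the presence of subgroups, and a way of combining three level sets that reaches the constant in (1.2).

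### D. Contents

Section II restates failure as a concentration inequality and gives the examples. Sections III and IV develop the analytic and combinatorial tools. Section V proves Theorem I.3, and Section VI deduces Theorem I.1. Section VII treats prime lengths, and Section VIII records what remains open.

## II. Concentration and Failure of ℓ¹ Optimization

Write $\hat x(\chi)=N^{-1/2}\sum_t x(t)\overline{\chi(t)}$. The null vectors of $\Phi$ are the pairs $\eta=(x,-\hat x)$. We use the concentration criterion of [5], together with its standard converse.

*Lemma II.1:* $K(G)$ is the least value of $|T|+|W|$ for which some $x\ne0$ satisfies

$$\sum_T|x|+\sum_W|\hat x|\ \ge\ \tfrac12\big(\|x\|_1+\|\hat x\|_1\big).\tag{2.1}$$

*Proof:* Suppose $\alpha$ is supported on $T\cup W$ and $\|\alpha+\eta\|_1\le\|\alpha\|_1$ for a nonzero null vector $\eta$. By the triangle inequality, $\eta$ has at least half of its norm on $T\cup W$, which is (2.1).

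Conversely, given (2.1), let $\alpha$ be the restriction of $\eta=(x,-\hat x)$ to $T\cup W$. Then $\alpha-\eta$ is another representation of $\Phi\alpha$, and $\|\alpha-\eta\|_1\le\|\alpha\|_1$. □

The following construction extends those of [7], [9] to a general divisor.

*Lemma II.2:* If $d\mid N$ and $d\le\sqrt N$, then $K(G)\le\lceil\sqrt N\,\varphi(d/\sqrt N)\rceil$.

*Proof:* The group $G$ has a subgroup $H$ of order $d$. The comb $x=1_H$ has transform $(d/\sqrt N)1_{H^\perp}$, where the annihilator $H^\perp$ has $N/d$ elements. Thus $\|x\|_1=d$ and $\|\hat x\|_1=\sqrt N$.

Take $T=H$, and let $W$ consist of $\lceil N/(2d)-\sqrt N/2\rceil$ elements of $H^\perp$. The left side of (2.1) is then at least $d+(\sqrt N-d)/2$, which equals the right side. □

For the upper bound in Theorem I.2 we use a discrete Gaussian, as in [1]. By Poisson summation, the function

$$x(t)=\sum_{m\in\mathbb Z}e^{-\pi(t+mN)^2/N}$$

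on $\mathbb Z_N$ equals its own transform. Take $T=W=\{t:|t|\le0.27\sqrt N\}$. The fraction of $\|x\|_1$ lying on this set tends to

$$\int_{-0.27}^{0.27}e^{-\pi u^2}\,du=0.5014\ldots$$

So for large $N$, (2.1) holds with $|T|+|W|\le1.08\sqrt N+2$.

## III. Functions of Wiener Norm at Most One

In this section $\|f\|_A\le1$. Define the *deficit*

$$\delta(t)=1-|f(t)|,$$

and choose unimodular numbers $w_t$ with $f(t)=w_t|f(t)|$.

We can write $f(t)=\mathbb E\,Z(t)$, where $Z$ is a random unimodular multiple of a character. To do so, take $Z=(c_\chi/|c_\chi|)\chi$ with probability $|c_\chi|$, and divide any remaining probability equally between the constants $\pm1$. Note that

$$Z(t_1-t_2+t_3)=Z(t_1)\overline{Z(t_2)}Z(t_3).$$

The first inequality below is a three-point variant of Yudin's lemma [17]. The second, needed only in Section VII, is a weighted form of Tsirelson's inequality [16].

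*Lemma III.1:* If $t=t_1-t_2+t_3$, then

$$\sqrt{\delta(t)}\le\sum_{i=1}^3\sqrt{\delta(t_i)},\tag{3.1}$$

$$|f(t)|\ge2\sum_{i=1}^3|f(t_i)|-3\sqrt3.\tag{3.2}$$

*Proof:* Put $\xi_1=\bar w_{t_1}Z(t_1)$, $\xi_2=w_{t_2}\overline{Z(t_2)}$, and $\xi_3=\bar w_{t_3}Z(t_3)$. These variables are unimodular, with $\mathbb E\xi_i=|f(t_i)|$ and $|\mathbb E\,\xi_1\xi_2\xi_3|=|f(t)|$. Hence

$$\mathbb E|1-\xi_i|^2=2\delta(t_i),\qquad \mathbb E|1-\xi_1\xi_2\xi_3|^2\ge2\delta(t).$$

Since $|1-\xi_1\xi_2\xi_3|\le\sum_i|1-\xi_i|$, Minkowski's inequality gives (3.1).

With $c=\operatorname{Re}\xi_2\xi_3$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}\operatorname{Re}\big(2\xi_1+2\xi_2+2\xi_3-\xi_1\xi_2\xi_3\big)&\le|2-\xi_2\xi_3|+2|\xi_2+\bar\xi_3|\\&=\sqrt{5-4c}+\sqrt2\sqrt{4+4c}\ \le\ 3\sqrt3.\end{aligned}$$

Taking expectations proves (3.2). □

*Lemma III.2:* Let $\beta$ be the mean of $|f|$ on a nonempty set $V$. For every $t\in G$,

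$$\sum_{s\in t+V-V}|f(s)|\ \ge\ |V|\big(|f(t)|-1+\beta^2\big).$$

*Proof:* Let $Y=|V|^{-1}\sum_{v\in V}\bar w_vZ(v)$. Then $|Y|\le1$ and $\mathbb EY=\beta$, so

$$\big|f(t)-\mathbb E\,Z(t)|Y|^2\big|\le\mathbb E\big(1-|Y|^2\big)\le1-\beta^2.$$

On the other hand,

$$\mathbb E\,Z(t)|Y|^2=|V|^{-2}\sum_{v,v'\in V}\bar w_vw_{v'}f(t+v-v').$$

Each point of $t+V-V$ occurs at most $|V|$ times in this sum, and the claim follows. □

*Lemma III.3:* If $|f|$ has mean $F\ge\frac12$ on a coset, then its variance on that coset is at most $(1-F)^2$.

*Proof:* Write the coset as $t_0+H$, and expand $s\mapsto f(t_0+s)$ in the characters of $H$. The moduli of the coefficients sum to at most $1$, because characters of $G$ restrict to characters of $H$. The largest modulus $m$ is at most $F$.

By Parseval's identity, the mean of $|f|^2$ on the coset is at most $m^2+(1-m)^2$ if $m\ge\frac12$, and at most $m<\frac12$ otherwise. In either case it is at most $F^2+(1-F)^2$. □

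## IV. A Sumset Inequality

We use Kneser's theorem [12] in the following form. If $X,Y\subset G$ are nonempty and $H=\{g:X+Y+g=X+Y\}$ is the group of periods of $X+Y$, then

$$|X+Y|\ge|X+H|+|Y+H|-|H|.$$

*Lemma IV.1:* Let $V_1\subset V_2\subset V_3\subset G$ be nonempty, and let $C$ be the smallest coset containing $V_3$. Put

$$E=(V_1+V_2-V_3)\cup(V_1-V_2+V_3)\cup(-V_1+V_2+V_3).$$

Then

$$|E|\ge\min\Big\{|C|,\ \ 3|V_2|,\ \ |V_3|+\max\Big(\frac{|V_1|+|V_2|}2,\ \frac{2|V_2|}3\Big)\Big\}.$$

*Proof:* Translate the three sets so that $0\in V_1$. The set $\Delta=(V_2-V_1)\cup(V_1-V_2)$ is symmetric and contains $V_2$, and $V_3+\Delta\subset E$.

Let $H$ be the group of periods of $V_3+\Delta$, and denote images in $G/H$ by bars. Since $\bar V_3+\bar\Delta$ has no nonzero period, neither does $\bar V_3$ or $\bar\Delta$. Put $j_i=|\bar V_i|$ and $m=|\bar\Delta|\ge j_2$. A symmetric two-element set containing $0$ is a subgroup, so $m\ne2$.

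Suppose first that $m\ge3$. Then $m-1\ge2m/3\ge2j_2/3$. We also have $m-1\ge(j_1+j_2)/2$:

- If $j_1=1$, this follows from $m-1\ge(1+m)/2$.
- If $j_1\ge2$, it suffices to show $m>j_2$. Were $m=j_2$, we would have $\bar\Delta=\bar V_2=\bar V_2-s$ for every $s\in\bar V_1$, and $\bar\Delta$ would have a nonzero period.

Kneser's theorem gives $|E|\ge|V_3|+(m-1)|H|$. Since $j_i|H|\ge|V_i|$, this is at least the third term of the minimum.

Now suppose that $m=1$. Then $V_2\subset H$, and $V_3+\Delta=V_3+H$ has $j_3|H|$ elements.

- If $j_3=1$, then $C\subset H$ and $|E|\ge|C|$.
- If $j_3\ge3$, then $|E|\ge3|H|\ge3|V_2|$.
- If $j_3=2$, write $\bar V_3=\{0,\bar v\}$ with $v\in V_3$. This set has no nonzero period, so $-\bar v\notin\bar V_3$. The subset $V_2-v$ of $E$ is therefore disjoint from $V_3+H$. Hence $|E|\ge2|H|+|V_2|\ge3|V_2|$. □

## V. Large Values Lie in a Coset

We now prove Theorem I.3, whose hypotheses are assumed throughout this section. By (1.2), the set $U$ is nonempty. Put

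$$b=1-a,\qquad\sigma=2a-1,\qquad L=\frac{3a-1}{1-a}>1,\qquad a_*=\max\big(a,\tfrac23\big),$$

$$n=|U|,\qquad D=\sum_U\delta,\qquad R=\sum_{G\setminus U}|f|.$$

Since $2a/b=L+1$, hypothesis (1.2) reads $(L+1)(bn-D)>n-D+R$. Equivalently,

$$LD+R<\sigma n.\tag{5.1}$$

Thus $|f|$ has little deficit on $U$ and little mass off $U$. We draw two consequences.

### A. Excluding Stray Points

*Lemma V.1:* A coset that contains at least $a_*n$ points of $U$ contains all of $U$.

*Proof:* Let $V$ be the part of $U$ inside the coset, and suppose that $V'=U\setminus V$ is nonempty. Choose $t\in V'$ to maximize $|f|$ on $V'$, and write $|f(t)|=a+bz$ with $0<z\le1$. Let $\varepsilon$ be the mean of $\delta$ on $V$. We have

$$LD+R-\sigma n=|V|(L\varepsilon-\sigma)+\sum_{V'}\big(L\delta-\sigma-|f|\big)+\sum_{G\setminus V}|f|.$$

On $V'$,

$$L\delta-\sigma-|f|=-\frac{2a}b\big(|f|-a\big)\ge-2az.$$

The set $t+V-V$ is disjoint from the coset. By Lemma III.2, the sum over $G\setminus V$ is therefore at least $|V|(a+bz-2\varepsilon+\varepsilon^2)$. Using $a-\sigma=b$, we obtain

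$$\frac{LD+R-\sigma n}{|V|}\ \ge\ (L-2)\varepsilon+\varepsilon^2+b(1+z)-2az\,\frac{|V'|}{|V|}.\tag{5.2}$$

We show that the right side is nonnegative, contradicting (5.1).

If $a\ge\frac23$, then $L\ge3$ and $|V'|/|V|\le b/a$. The right side is at least $b(1-z)\ge0$.

If $a<\frac23$, then $L<3$, $b>\frac13$, and $|V'|/|V|\le\frac12$. The last two terms of (5.2) sum to at least

$$b-\sigma z\ \ge\ b-\sigma=\frac{b(3-L)}2\ \ge\ \frac{3-L}6.$$

This suffices when $L\ge2$. When $1<L<2$, we combine it with

$$(L-2)\varepsilon+\varepsilon^2\ge-\frac{(2-L)^2}4\ge-\frac{2-L}4\ge-\frac{3-L}6.\qquad□$$

### B. Bounding the Coset

*Lemma V.2:* The smallest coset $C$ containing $U$ satisfies $|C|<2an$.

*Proof:* Suppose that $|C|\ge2an=(1+\sigma)n$. We will find enough mass outside $U$ to contradict (5.1).

List $U$ as $t_1,\dots,t_n$ in order of nondecreasing deficit. For $0<p\le1$, put

$$V(p)=\{t_1,\dots,t_{\lceil pn\rceil}\},\qquad\delta^*(p)=\delta(t_{\lceil pn\rceil}).$$

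Then $\delta\le\delta^*(p)$ on $V(p)$, and $\int_0^1\delta^*=D/n$.

Below we construct affine functions $p_1\le p_2\le p_3$ of $u\in(0,1)$ with three properties.

i) Their ranges partition $(0,1)$, up to endpoints, into intervals of lengths $\ell_1,\ell_2,\ell_3$. Moreover $p_3\ge a_*$.

ii) For every $u$, both $3p_2$ and $p_3+\max\{(p_1+p_2)/2,\ 2p_2/3\}$ are at least $1+\sigma u$.

iii) The number $Q=\sum_i1/\ell_i$ satisfies $\sigma Q\le L$.

Assume these properties for the moment. Fix $u$ and take $V_i=V(p_i(u))$. By Lemma V.1, the smallest coset containing $V_3$ is $C$. Lemma IV.1 and ii) give $|E|\ge(1+\sigma u)n$, so at least $\sigma un$ points of $E$ lie outside $U$. By (3.1) and the Cauchy–Schwarz inequality, at every point of $E$ we have

$$|f|\ \ge\ m(u):=1-Q\sum_{i=1}^3\ell_i\,\delta^*(p_i(u)).$$

Let $r_1\ge r_2\ge\cdots$ be the values of $|f|$ outside $U$. We have shown that $r_{\lceil\sigma un\rceil}\ge m(u)$, and so

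$$R\ \ge\ \sigma n\int_0^1r_{\lceil\sigma un\rceil}\,du\ \ge\ \sigma n\int_0^1m(u)\,du.\tag{5.3}$$

By i), $\sum_i\ell_i\int_0^1\delta^*(p_i(u))\,du=D/n$. Then iii) gives $R\ge\sigma n-\sigma QD\ge\sigma n-LD$, contradicting (5.1).

It remains to construct the functions $p_i$.

*Case $a\le\frac34$.* Here $\frac23\le a_*\le\frac34$. Take

$$p_1=\frac{a_*(1-u)}2,\qquad p_2=\frac{a_*(1+u)}2,\qquad p_3=a_*+(1-a_*)u.$$

Property i) is immediate, and $3p_2\ge1+u\ge1+\sigma u$. With $\sigma_*=2a_*-1\ge\sigma$,

$$p_3+\tfrac12(p_1+p_2)-1-\sigma_*u=(3a_*-2)\big(\tfrac12-u\big),$$

$$p_3+\tfrac23p_2-1-\sigma_*u=\big(1-\tfrac43a_*\big)(2u-1).$$

The first expression is nonnegative for $u\le\frac12$ and the second for $u\ge\frac12$. This proves ii).

Finally, $Q=4/a_*+1/(1-a_*)$, and iii) follows from

$$L-\sigma Q=\begin{cases}2(3a-2)^2/b,&a\le\frac23,\\[2pt](3a-2)^2/(ab),&\frac23\le a\le\frac34.\end{cases}$$

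*Case $a>\frac34$.* Take

$$p_1=\sigma u,\qquad p_2=a-bu,\qquad p_3=a+bu.$$

The ranges are $(0,\sigma)$, $(\sigma,a)$, and $(a,1)$, which gives i). Property ii) follows from

$$3p_2-1-\sigma u\ge4a-3,\qquad p_3+\tfrac12(p_1+p_2)-1-\sigma u=\tfrac12(3a-2)(1-u).$$

For iii), we have $\sigma Q=1+2\sigma/b=L$. □

### C. Proof of Theorem I.3

Let $C$ be as in Lemma V.2, and let $F$ be the mean of $|f|$ on $C$. We must show that $F>a$.

Put $p=n/|C|>1/(2a)$, and let $\beta>a$ be the mean of $|f|$ on $U$. Then $F\ge p\beta>\frac12$. Under the uniform distribution on $C$, the covariance of $1_U$ and $|f|$ is $p(\beta-F)$. By Lemma III.3 and the Cauchy–Schwarz inequality, it is at most $\sqrt{p(1-p)}\,(1-F)$. Together with (1.2), this gives

$$\frac{bF}{2a}<p(\beta-a)\le p(F-a)+\sqrt{p(1-p)}\,(1-F).$$

Suppose that $F\le a$. The right side is then nonincreasing in $p$ on $[\frac12,1]$, so it is at most its value at $p=1/(2a)$. Since $\sqrt{2a-1}\le a$, that value is

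$$\frac{F-a+\sqrt{2a-1}\,(1-F)}{2a}\le\frac{F-a+a(1-F)}{2a}=\frac{bF}{2a}.$$

This is a contradiction. □

## VI. The Threshold for ℓ¹ Optimization

We now prove Theorem I.1. Suppose that (2.1) holds for some $x\ne0$, and put $k=|T|+|W|$.

The dual group also has order $N$, and the transform of $\hat x$ is $t\mapsto x(-t)$. By exchanging time and frequency if necessary, and rescaling, we may assume that

$$\|\hat x\|_1=\sqrt N,\qquad\|x\|_1=a\sqrt N,\qquad0<a\le1.\tag{6.1}$$

Then $\|x\|_A=1$ and $\|\hat x\|_A=a$. In particular $|\hat x|\le a$. Put

$$X=\frac1{\sqrt N}\sum_G\big(|x|-a\big)_+.$$

The left side of (2.1) is at most $ak+X\sqrt N$. Therefore

$$\frac k{\sqrt N}\ \ge\ 1-\frac1a\Big(X-\frac{1-a}2\Big).\tag{6.2}$$

Since $(v-a)_+\le(1-a)v$ for $0\le v\le1$, we have $X\le a(1-a)$. This gives

$$k\ge\varphi(a)\sqrt N.\tag{6.3}$$

Minimizing over $a$ recovers the Elad–Bruckstein bound. Theorem I.3 will let us replace the real number $a$ by $d/\sqrt N$, where $d$ divides $N$.

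If $k\ge\sqrt N$, then $k\ge\kappa(N)$. Assume instead that $k<\sqrt N$. Then (6.2) gives $X>(1-a)/2$. Together with $X\le a(1-a)$, this forces $\frac12<a<1$. The inequality $X>(1-a)/2$ is also exactly (1.2) for $f=x$.

Let $C$ be the coset supplied by Theorem I.3, and let $F>a$ be the mean of $|x|$ on $C$. Put $d=|C|$, which divides $N$, and $h=d/\sqrt N$. By (6.1) we have $hF\le a$, so $h<1$.

Only points of $C$ contribute to $X$. We bound their contribution in two ways. First,

$$X\le h(1-a),\tag{6.4}$$

which also shows that $h>\frac12$. Second, $(|x|-a)_+\le(|x|-F)_++F-a$. The mean of $(|x|-F)_+$ on $C$ is half the mean absolute deviation of $|x|$ there, so it is at most $(1-F)/2$ by Lemma III.3. Hence

$$X\le h\Big(\frac{1+F}2-a\Big)\le\frac{h+a}2-ah.\tag{6.5}$$

If $h\le a$, then (6.4) and (1.1) give

$$\frac1a\Big(X-\frac{1-a}2\Big)\le\Big(h-\frac12\Big)\Big(\frac1a-1\Big)\le\Big(h-\frac12\Big)\Big(\frac1h-1\Big)=1-\varphi(h).$$

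If $h>a$, then (6.5) and (1.1) give

$$\frac1a\Big(X-\frac{1-a}2\Big)\le(1-h)\Big(1-\frac1{2a}\Big)\le(1-h)\Big(1-\frac1{2h}\Big)=1-\varphi(h).$$

In both cases, (6.2) yields $k\ge\sqrt N\,\varphi(d/\sqrt N)\ge\kappa(N)$. By Lemma II.1, $K(G)\ge\kappa(N)$.

This proves part a) for $(P_1)$. Any representation of $S$ with at most $\|\alpha\|_0$ atoms is then also the unique solution of $(P_1)$, so it equals $\alpha$. This proves part a) for $(P_0)$.

If $N$ has a divisor in $[\sqrt N/2,\sqrt N]$, then by (1.1) we have $\kappa(N)=\sqrt N\,\varphi(d/\sqrt N)$ for one such divisor $d$. Lemma II.2 now gives part b). □

## VII. Prime Length

For prime $N$, the Cauchy–Davenport theorem states that $|V+V'|\ge\min(N,|V|+|V'|-1)$ for nonempty $V,V'\subset\mathbb Z_N$. It gives faster growth than Lemma IV.1, and we can use it in the time and frequency domains together.

Put $\lambda_1=3\sqrt3/7$ and $\lambda_2=25/28$. Let $\Theta$ be the piecewise linear function on $[0,1]$ that interpolates

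$$\Theta(0)=1,\qquad\Theta(\lambda_1)=\tfrac17,\qquad\Theta(\lambda_2)=\tfrac1{28},\qquad\Theta(1)=0.$$

*Lemma VII.1:* Let $N$ be prime, let $f$ be a function on $\mathbb Z_N$ with $\|f\|_A\le1$, and let $|T|\le N/3$. For $0\le\lambda\le1$,

$$\sum_T|f|\le\lambda|T|+\Theta(\lambda)\|f\|_1+1.$$

*Proof:* By interpolation it suffices to treat the four nodes. The cases $\lambda=0$, $\lambda=1$, and $T=\emptyset$ are trivial.

Define $n$, $D$, $R$, $V(p)$, and $\delta^*$ as in Section V, with $T$ in place of $U$. By two applications of the Cauchy–Davenport theorem, $V(p_1)-V(p_2)+V(p_3)$ has at least $(p_1+p_2+p_3-1)n-2$ points outside $T$. To make up for the loss of two points, append two entries equal to $1$ to the list of values of $|f|$ outside $T$. The enlarged list has sum $R+2$, and we integrate over it as in (5.3).

First take $p_i=(i-1+u)/3$, so that $\sum_ip_i-1=u$. By (3.2),

$$R+2\ge n\int_0^1\Big(2\sum_i\big(1-\delta^*(p_i)\big)-3\sqrt3\Big)du=6(n-D)-3\sqrt3\,n.$$

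Next take $p_1=p_2=p_3=(1+2u)/3$, so that $\sum_ip_i-1=2u$. By (3.1),

$$R+2\ge2n\int_0^1\big(1-9\delta^*(p_1)\big)\,du\ge2n-27D.$$

Substitute $D=n-\sum_T|f|$ and $R=\|f\|_1-\sum_T|f|$. The two inequalities become

$$7\sum_T|f|\le3\sqrt3\,n+\|f\|_1+2,\qquad28\sum_T|f|\le25n+\|f\|_1+2.$$

These give the claim at $\lambda_1$ and $\lambda_2$. □

*Proof of Theorem I.2:* The upper bound was proved in Section II. For the lower bound, assume (2.1) with the normalization (6.1), and put $k=|T|+|W|$.

We may assume $k\le N/3$, because $N/3>1.02\sqrt N-5$ for every $N$. We may also assume $a\ge\frac25$, because otherwise (6.3) gives $k>1.15\sqrt N$.

For $0<\nu\le1$, apply Lemma VII.1 to $x$ with $\lambda=a\nu$, and to $\hat x/a$ with $\lambda=\nu$. Inserting the results in (2.1) gives

$$\frac{k+2/(a\nu)}{\sqrt N}\ \ge\ J:=\frac1\nu\Big(\frac12+\frac{1/2-\Theta(\nu)}a-\Theta(a\nu)\Big).$$

On $[0,\lambda_1]$ we have $\Theta(\lambda)=1-2\lambda/\sqrt3$. On $[\lambda_1,\lambda_2]$ we have $\Theta(\lambda)\le0.672-0.712\lambda$, as one checks at the endpoints. We consider three ranges of $a$, using the arithmetic–geometric mean inequality in each.

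- If $a\le\lambda_1$, take $\nu=1$. Then
$$J=\frac1{2a}+\frac{2a}{\sqrt3}-\frac12\ge2\cdot3^{-1/4}-\frac12.$$
- If $\lambda_1\le a\le\lambda_2$, take $\nu=1$. Then
$$J\ge\frac1{2a}+0.712a-0.172\ge2\sqrt{0.356}-0.172>1.02.$$
- If $a\ge\lambda_2$, take $\nu=\lambda_2$. Then $a\nu\in[\lambda_1,\lambda_2]$, and
$$J\ge\frac{0.52}a+0.712a-0.193\ge2\sqrt{0.37}-0.193>1.02.$$

In every case $2/(a\nu)\le5$. The theorem follows from Lemma II.1. □

## VIII. Discussion

Whenever Basis Pursuit fails on some set of fewer than $\sqrt N$ spikes and sinusoids, it also fails on a comb example with no more atoms. In this range the threshold depends only on the order of the group. For instance, the Fourier and Walsh dictionaries of length $2^m$ have the same value of $K$.

The gain over [8] is a constant factor. The Gaussian example shows that on $\mathbb Z_N$ no worst-case theorem for $(P_1)$ can gain more than a constant factor.

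Two questions remain open. First, if $N$ has no divisor in $[\sqrt N/2,\sqrt N]$, we prove $K(G)\ge\sqrt N$ but do not determine $K(G)$. Along the primes, the limit points of $K(\mathbb Z_N)/\sqrt N$ lie in $[1.019,1.08]$, and we do not know whether the ratio converges. Second, the proofs use the multiplicativity of characters, so they do not determine the thresholds for real sine and cosine bases.
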